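\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\frakP}{\mathfrak P}
\newcommand{\ol}{\overline}

\begin{document}
\title[Phase Retrieval by Comparing Degrees]{Phase Retrieval from $4N-4$ Measurements\\ by Comparing Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short algebraic proof of Philipp's theorem that a complex polynomial $p$ of degree less than $N$ is determined up to global phase by $4N-4$ values of $|p|$ and $|p'|$ on the unit circle. After interpolation, it takes a single comparison of leading terms. The same proof allows the derivative to be replaced by any strictly increasing mask starting at zero.
\end{abstract}

\maketitle

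\section{Introduction}
In phase retrieval one is given the moduli of some linear measurements of a signal and wants to identify the signal, up to a unimodular factor. The problem arises in diffraction imaging and in quantum mechanics, see the survey \cite{gkr}. This note concerns systems of measurements which identify {\em every} signal in $\C^N$, $N\ge 2$.

We begin with what is known about the size of such systems. In 2006, it was shown in \cite{bce} that $4N-2$ generic measurements are enough, and by \cite{hmw} at least $4N-O(\log N)$ are needed. The number $4N-4$ was proposed as the exact threshold in \cite{bcmn}. Generic systems of this size do suffice, and no smaller system does if $N-1$ is a power of two \cite{cehv}. For $N=4$, on the other hand, Vinzant \cite{v} found a system of eleven vectors, which is minimal according to the recent preprint \cite{hk}.

Explicit systems of size $4N-4$ were constructed by Bodmann and Hammen \cite{bh}, by Fickus, Mixon, Nelson, and Wang \cite{fmnw}, and by Philipp \cite{p}. Denote the unit circle by $\T$ and the space of complex polynomials of degree less than $N$ by $\frakP_N$. Our purpose is to give a simpler proof of Philipp's main result, which reads as follows.

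\begin{thm}[{\cite[Theorem 1.1]{p}}]\label{t:main}
Fix $2N-1$ distinct points $w_j\in\T$ and $2N-3$ distinct points $z_k\in\T$. If $p,q\in\frakP_N$ satisfy
\begin{equation}\label{e:data}
|p(w_j)| = |q(w_j)|\;\text{ for all } j
\qquad\text{and}\qquad
|p'(z_k)| = |q'(z_k)|\;\text{ for all } k,
\end{equation}
then $p = cq$ for some $c\in\T$.
\end{thm}

All proofs known to us, including the one below, first extend \eqref{e:data} to the whole circle by interpolation. The proof in \cite[Section 2]{p} then differentiates $|p|^2$ along $\T$ and finds $zp'\ol p$ up to the sign of its real part. Analytic continuation makes this sign constant, so that two cases remain. One is settled by the differential equation $(p/q)'=0$, the other by a positivity argument. Jaming and Rathmair \cite[Lemma 2.7 and Proposition 3.2]{jr}, who state the result for $4N-2$ samples, pass through the same alternative, which for entire functions of finite order goes back to McDonald \cite{m}. A different route is the algorithm in \cite[Section 3]{p}. It computes the degree of $p$ and then finds the coefficients inductively from a sequence of $2\times 2$ linear systems.

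Our proof needs neither the alternative, with the analysis attached to it, nor the induction. The point is that {\em recovering a degree is already enough}, provided that it is the degree of $p-cq$. A one-line identity shows that $p-cq$ is zero or has the degree of $q$, whatever $c\in\C$ is, and a suitable choice of $c$ rules out the latter.

We are indebted to two earlier ideas. First, reading off a degree from extreme Fourier coefficients is the opening step of Philipp's algorithm: the case $u=v$ of Lemma \ref{l:degree} below is essentially \cite[Lemma 3.3]{p}. What we add is the passage to mixed products and their use through \eqref{e:key}. Second, we were led to this by the method of Cubitt, Montanaro, and Winter \cite[Proposition 10]{cmw}, who bound the rank of a matrix from below by looking at its outermost non-zero diagonal (see \cite{hmw} for a related construction in tomography). Indeed, \eqref{e:key} amounts to one elimination step in the coefficient matrix of $|p|^2-|q|^2$, whose rank is at most two. No result from these papers is used.

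The complete proof of Theorem \ref{t:main} is in Section \ref{s:proof}. In Section \ref{s:masks} we note that it yields a whole family of systems of size $4N-4$.

\section{Proof of Theorem \ref{t:main}}\label{s:proof}
Since $\ol z = z^{-1}$ on $\T$, any two polynomials $u(z) = \sum_j\alpha_jz^j$ and $v(z) = \sum_k\beta_kz^k$ satisfy
\begin{equation}\label{e:products}
u\,\ol v = \sum_{j,k}\alpha_j\ol{\beta_k}\,z^{j-k}
\qquad\text{and}\qquad
u'\,\ol{v'} = \sum_{j,k}jk\,\alpha_j\ol{\beta_k}\,z^{j-k}
\qquad\text{on }\T.
\end{equation}
We use two lemmas. The first is the standard interpolation fact. It shows in particular that the coefficients of a trigonometric polynomial are determined by its values on $\T$.

\begin{lem}\label{l:zeros}
If $f(z) = \sum_{\ell=-n}^n\gamma_\ell z^\ell$ vanishes at $2n+1$ distinct points of $\T$, then all $\gamma_\ell$ are zero.
\end{lem}
\begin{proof}
The polynomial $z^nf(z)$ has degree at most $2n$ and has $2n+1$ roots.
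\end{proof}

\begin{lem}\label{l:degree}
For non-zero polynomials $u$ and $v$, the functions $u\,\ol v$ and $u'\,\ol{v'}$ on $\T$ determine the degree of $u$.
\end{lem}
\begin{proof}
Let $d$ be the highest exponent occurring in $u$ and $m$ the lowest one occurring in $v$. By \eqref{e:products}, the highest term of $u\,\ol v$ is $\alpha_d\ol{\beta_m}\,z^{d-m}\neq 0$, and the term of $u'\,\ol{v'}$ with the same exponent is $dm$ times this one. So the two functions determine $d-m$ and $dm$, hence $d+m = \sqrt{(d-m)^2+4dm}$, and hence $d$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:main}}]
Lemma \ref{l:zeros}, applied to $|p|^2-|q|^2$ with $n=N-1$ and to $|p'|^2-|q'|^2$ with $n=N-2$, gives $|p|=|q|$ and $|p'|=|q'|$ on $\T$. In particular, we may assume that $p$ and $q$ are both non-zero. Choose $c\in\C$ such that $r := p-cq$ has no term of degree $\deg q$, and put $s := q-\ol c\,p$. On $\T$ we have
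\begin{equation}\label{e:key}
r\,\ol p \,=\, |p|^2 - cq\ol p \,=\, |q|^2 - cq\ol p \,=\, q\,\ol s,
\qquad\text{and likewise}\qquad
r'\,\ol{p'} = q'\,\ol{s'}.
\end{equation}
If $r\neq 0$, then $s\neq 0$ by \eqref{e:key}, and Lemma \ref{l:degree} for the pairs $(r,p)$ and $(q,s)$ yields $\deg r = \deg q$, contrary to the choice of $c$. Thus $p = cq$, and $|c|=1$ because $|p|=|q|$ on $\T$.
\end{proof}

\section{An Extension to Other Masks}\label{s:masks}
The derivative entered the proof only as a mask, that is, as a rule which multiplies the $j$-th coefficient by a fixed weight. Other weights serve equally well. Given real numbers $0=\lambda_0<\lambda_1<\dots<\lambda_{N-1}$, define
$$
D:\frakP_N\to\frakP_{N-1},\qquad
D\Bigg(\sum_{j=0}^{N-1}\alpha_jz^j\Bigg) := \sum_{j=1}^{N-1}\lambda_j\alpha_jz^{j-1}.
$$

\begin{thm}\label{t:masks}
Theorem {\rm\ref{t:main}} remains true with $Dp$ and $Dq$ in place of $p'$ and $q'$.
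\end{thm}
\begin{proof}
Apart from Lemma \ref{l:degree}, the proof of Theorem \ref{t:main} only used that differentiation maps $\frakP_N$ linearly into $\frakP_{N-1}$. It therefore suffices to check that lemma for $u,v\in\frakP_N$, with $Du\,\ol{Dv}$ in place of $u'\,\ol{v'}$. The factor $jk$ in \eqref{e:products} becomes $\lambda_j\lambda_k$, so the two functions now determine $d-m$ and $\lambda_d\lambda_m$. For fixed $d-m$, the product $\lambda_d\lambda_m$ is strictly increasing in $d$. Hence they determine $d$.
\end{proof}

For example, let $0<\rho<1$ and $\lambda_j = 1-\rho^j$. Then $|Dp(z)| = |p(z)-p(\rho z)|$ on $\T$, so the $4N-4$ numbers $|p(w_j)|$ and $|p(z_k)-p(\rho z_k)|$ determine every $p\in\frakP_N$ up to global phase.

\end{document}
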